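\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem*{Theorem*}{Theorem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem*{Fact}{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Walk}{\mathcal{W}}
\newcommand{\Ftfn}{\mathcal{F}^{\mathrm{TFN}}}
\newcommand{\Wfeat}{W_{\mathrm{feat}}}
\newcommand{\rfeat}{\rho_{\mathrm{feat}}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{A Short Proof of the Universality of Tensor Field Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor Field Networks are a basic model for learning functions on 3D point clouds that respect translations, rotations and permutations. Dym and Maron proved that these networks express every equivariant polynomial of degree $D$ using $2D$ convolutions, and that they approximate every continuous equivariant function. We give a short and direct proof of both statements. A stack of convolutions is a sum over walks in the point cloud, and two elementary identities, telescoping and inclusion--exclusion, turn any equivariant polynomial into such a sum. The proof needs no structure theorem for symmetric polynomials, no centering of the cloud, and no induction on the degree. It also lowers the depth for $n$ points from $2D$ to $\min\{D,n-1\}$, which is optimal in general.
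\end{abstract}

\section{Introduction}

A network that is built to respect a symmetry can only compute equivariant functions. It is called \emph{universal} if it can approximate all continuous ones. For point clouds in $\RR^3$ the symmetries are rigid motions and relabelings of the points, and a standard architecture respecting them is the \emph{Tensor Field Network} (TFN) of \citet{thomas}. Its universality is the main theorem of \citet[Theorem~2]{dym}.

The obstacle in proving this theorem is that a TFN convolution is linear in the features it receives. It never multiplies two features, so the usual strategy of generating an algebra does not directly apply. Dym and Maron overcome this by centering the cloud, choosing a spanning family of tensors built from power sums, and extracting its members from the network by a nested induction.

In this paper we take the expression that the network already computes, and bring the target function into that form. At the point $x_a$, a stack of $J$ convolutions outputs a sum over all walks $a,b_1,\ldots,b_J$ of a product of filters, one for each step of the walk. Since every $x_{b_j}-x_a$ is a linear function of the steps, a polynomial in the positions relative to $x_a$ is also a polynomial in the steps, of the same degree. Walks that revisit a point are removed by inclusion--exclusion, and rotations are handled by averaging. This leads to the following result, whose precise form is Theorem~\ref{thm:main}.

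\begin{Theorem*}[Informal version of Theorem~\ref{thm:main}]
On clouds of $n$ points, TFNs of any depth $J\geq\min\{D,n-1\}$ express all equivariant polynomials of degree at most $D$. TFNs approximate all continuous equivariant functions uniformly on compact sets, and depth $n-1$ is enough for this.
\end{Theorem*}

Our contributions are: (1) a proof of the full theorem of Dym and Maron, for the same architecture and all output representations, from two short lemmas; (2) as by-products, the optimal depth and an explicit number of channels. Besides the representation theory needed to define the network, we use only the Weierstrass approximation theorem, Haar measure on $\SO$, and the expansion of a polynomial on $\RR^3$ in spherical harmonics.

\section{Previous work}\label{sec:prev}

\textbf{Universality of point cloud networks.}
The only earlier proof of the theorem that we know of is that of \citet{dym}. It reduces the problem to a spanning condition, and verifies this condition for an auxiliary family of centered tensors using the description of permutation equivariant polynomials by \citet{segol}. It then transfers the condition to TFNs by an induction on the degree, inside which runs a second induction on an exponent. Lemma~\ref{lem:walk} below replaces the centering, the auxiliary family, the cited description and both inductions. From their proof we keep the choice of filters and the averaging of the final linear layer.

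Later papers build on the theorem \citep{gasteiger,lin}, and \citet{hordan} recently applied it with the original depth $2D$. Universality has also been proved for other architectures, among them those of \citet{finkelshtein}, \citet{li} and \citet{dym26}. These use layers that differ from the TFN convolution.

\textbf{Cluster expansions and message passing.}
The identities we use have precedents in the study of interatomic potentials. Moment tensor potentials \citep{shapeev} and the atomic cluster expansion \citep{drautz,dusson} multiply features at a single point, and so compute what we call star sums. Trading sums over distinct neighbors for unrestricted sums is a standard step there. For a variant of the MACE model of this type, \citet{hordan} show that products of $\min\{D,n-1\}$ factors give all invariant polynomials of degree $D$. \citet{batatia} describe stacked convolutions as sums over walks, and contrast them with stars. \citet{nigam} note that differences between neighbors can be recovered from positions relative to a center, and that, up to the effect of a cutoff radius, a message-passing feature can hold the same information as a one-center feature. \citet{bochkarev} observe that the edge vectors of any spanning tree are coordinates for a cloud up to translation. What we add is that these observations, with the degree and the walk length kept track of, are enough to prove the TFN theorem.

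\textbf{Symmetrization.}
Averaging a polynomial approximation over a compact group is classical; see \citet{yarotsky} for its use with neural networks. The reduction of a permutation equivariant map to one of its coordinates appears in \citet{sannai}.

\section{A framework based on walks}\label{sec:framework}

This section concerns polynomials only. Networks enter in Section~\ref{sec:tfn}.

\subsection{Mathematical setup}

Fix $n\geq1$ and an orthogonal representation $\rho$ of $\SO$ on a finite dimensional real inner product space $W_T$. A point cloud is a matrix $X=(x_1,\ldots,x_n)\in\RR^{3\times n}$. Let $G=(\RR^3\rtimes\SO)\times S_n$. A map $f=(f_1,\ldots,f_n):\RR^{3\times n}\to W_T^n$ is \emph{$G$-equivariant} if
\[
f_a(x_1+t,\ldots,x_n+t)=f_a(X),\qquad
f_a(RX)=\rho(R)f_a(X),\qquad
f_a(x_{\sigma(1)},\ldots,x_{\sigma(n)})=f_{\sigma(a)}(X)
\]
for all $a$ and $X$, and all $t\in\RR^3$, $R\in\SO$ and $\sigma\in S_n$.

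\textbf{Notation.} We write $[n]=\{1,\ldots,n\}$, $\delta_{bc}$ for the Kronecker delta, and $dR$ for the Haar probability measure on $\SO$. Degree means total degree. A function of no variables is a constant, and a sum over $[n]^0$ has one term.

\textbf{Proofs.} Appendices~\ref{app:framework} and~\ref{app:tfn} contain the proofs for this section and the next. Together they form the whole proof of the theorem. Appendix~\ref{app:depth} treats the optimality of the depth.

\subsection{Equivariant functions as averages}

For continuous maps $q:(\RR^3)^{n-1}\to W_T$ and $p:\RR^{3\times n}\to W_T^n$, define
\begin{align}
(Sq)_a(X)&=\frac1{(n-1)!}\sum_{(b_1,\ldots,b_{n-1})}q(x_{b_1}-x_a,\ldots,x_{b_{n-1}}-x_a),\label{eq:S}\\
\avg{p}_a(X)&=\int_{\SO}\rho(R)^{-1}p_a(RX)\,dR,\label{eq:avg}
\end{align}
where the sum runs over all orderings of $[n]\setminus\{a\}$. Given a continuous $G$-equivariant $f$, put
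\[
f^\circ(y_1,\ldots,y_{n-1})=f_1(0,y_1,\ldots,y_{n-1}).
\]
Every summand in $(Sf^\circ)_a(X)$ equals $f_1(x_a,x_{b_1},\ldots,x_{b_{n-1}})=f_a(X)$, and so does the integrand in $\avg f_a(X)$. Hence
\begin{equation}\label{eq:fixed}
f=\avg{Sf^\circ}.
\end{equation}
Our task is therefore to realize $\avg{Sq}$ by a network, where $q$ is an arbitrary polynomial with no symmetry.

\subsection{Sums over walks}

\begin{Definition}[Walk sums]\label{def:walk}
For integers $J,D\geq0$, let $\Walk_{J,D}$ be the vector space of maps $p:\RR^{3\times n}\to W_T^n$ of the form
\begin{equation}\label{eq:walk}
p_a(X)=\sum_{b\in[n]^J}H(u_1,\ldots,u_J),\qquad u_j=x_{b_{j-1}}-x_{b_j},\quad b_0=a,
\end{equation}
where $H:(\RR^3)^J\to W_T$ is a polynomial of degree at most $D$.
\end{Definition}

The sum is over all walks of length $J$ that start at $a$, with repeated points allowed, and the $u_j$ are the steps of the walk. The following lemma is the heart of the proof.

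\begin{Lemma}\label{lem:walk}
If $q:(\RR^3)^{n-1}\to W_T$ is a polynomial of degree at most $D$, and $J\geq\min\{D,n-1\}$, then $Sq\in\Walk_{J,D}$.
\end{Lemma}

One example shows the whole mechanism. Let $q(y_1,y_2)$ be a monomial that involves both of its vector variables. With $u_1=x_a-x_b$ and $u_2=x_b-x_c$,
\[
\sum_{\substack{b,c\in[n]\setminus\{a\}\\ b\neq c}}q(x_b-x_a,\,x_c-x_a)
=\sum_{b,c\in[n]}\Big(q(-u_1,\,-u_1-u_2)-\frac1n\,q(-u_1,\,-u_1)\Big).
\]
The first term on the right rewrites the summand in terms of the steps. The second cancels the contribution of $b=c$.

\section{Universality with irreducible representations}\label{sec:tfn}

We now recall the architecture, in the form studied by \citet{dym}, and show that it computes the rotation average of every walk sum.

\subsection{Irreducible representations and spherical harmonics}

The real irreducible representations of $\SO$ are the spaces $W_\ell=\RR^{2\ell+1}$, $\ell\geq0$. Every finite dimensional representation is isomorphic to a direct sum of these, and we write $W_T$ as such a sum. The spherical harmonics of order $\ell$ form an $\SO$-equivariant map $Y^\ell:\RR^3\to W_\ell$, whose entries are a basis of the homogeneous harmonic polynomials of degree $\ell$. Like the original proof, ours uses the following textbook result \citep[Theorem~5.7]{axler}.

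\begin{Fact}
The homogeneous polynomials of degree $s$ on $\RR^3$ are spanned by the entries of $\|x\|^{s-\ell}Y^\ell(x)$, where $0\leq\ell\leq s$ and $s-\ell$ is even.
\end{Fact}

\subsection{Tensor field networks}

\textbf{Convolution.}
A \emph{$D$-filter} is a map $F:\RR^3\to W_0\oplus\cdots\oplus W_D$ with components
\[
F^{(\ell)}(x)=\varphi_\ell(\|x\|)\,Y^\ell(\hat x),\qquad \ell=0,\ldots,D,
\]
where each $\varphi_\ell$ is a polynomial of degree at most $D$, $\hat x=x/\|x\|$ for $x\neq0$, and $\hat 0=0$. A convolution takes features $V_1,\ldots,V_n$ in some representation of $\SO$ and returns
\begin{equation}\label{eq:conv}
\tilde V_a=U\Big(\theta_0V_a+\sum_{b=1}^nF(x_a-x_b)\otimes V_b\Big).
\end{equation}
Here $U$ is the fixed Clebsch--Gordan matrix, an equivariant linear isomorphism from the tensor product to a direct sum of irreducibles. The term $\theta_0V_a$, with $\theta_0\in\RR$, lies in the $\ell=0$ block of the tensor product. Our construction always takes $\theta_0=0$.

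\textbf{Self-interaction.}
A self-interaction applies one $\SO$-equivariant linear map to the feature at every point.\footnote{Equivalently, it forms linear combinations of irreducible components of equal order. This is Schur's lemma, in the real form noted by \citet{dym}. A nonzero equivariant linear map $\Lambda:W_\ell\to W_{\ell'}$ is bijective by irreducibility, so $\ell=\ell'$. As $2\ell+1$ is odd, $\Lambda$ has a real eigenvalue $\lambda$. Then $\Lambda-\lambda I$ is equivariant and not bijective, hence zero.}

\textbf{Network architecture.}
A \emph{channel} $g$ starts from the features $V_a=1\in W_0$ and applies $J$ convolutions with $D$-filters. Its outputs $g_a(X)$ lie in a representation $(\Wfeat,\rfeat)$ determined by $J$ and $D$. Since $F$ and $U$ are equivariant,
\begin{equation}\label{eq:equiv}
g_a(RX)=\rfeat(R)\,g_a(X).
\end{equation}
Let $\Ftfn_{C,D,J}$ be the set of maps
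\[
f_a(X)=\sum_{c=1}^C\Lambda_c\,g^c_a(X),
\]
where $g^1,\ldots,g^C$ are such channels and the $\Lambda_c:\Wfeat\to W_T$ are linear and $\SO$-equivariant. This set grows with $C$, since $\Lambda_c=0$ is allowed. The class $\Ftfn_{C,D}$ of Dym and Maron is $\Ftfn_{C,D,2D}$.

Unrolling \eqref{eq:conv} gives a sum over walks, and this yields our second lemma.

\begin{Lemma}\label{lem:net}
If $p\in\Walk_{J,D}$, then $\avg p\in\Ftfn_{C,D,J}$ for $C=\binom{J+D}{D}$.
\end{Lemma}

Combining the two lemmas with \eqref{eq:fixed} gives the theorem.

\begin{Theorem}\label{thm:main}
Let $n\geq1$ and let $W_T$ be any finite direct sum of irreducible representations. For each $D\geq0$ choose a depth $J(D)\geq\min\{D,n-1\}$, and set $C(D)=\binom{J(D)+D}{D}$.
\begin{enumerate}
\item The class $\Ftfn_{C(D),D,J(D)}$ contains all $G$-equivariant polynomials $\RR^{3\times n}\to W_T^n$ of degree at most $D$.
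\item For every continuous $G$-equivariant $f:\RR^{3\times n}\to W_T^n$, compact $K\subset\RR^{3\times n}$ and $\epsilon>0$, there are $D$ and $h\in\Ftfn_{C(D),D,J(D)}$ such that $\|f_a(X)-h_a(X)\|\leq\epsilon$ for all $X\in K$ and $a\in[n]$.
\end{enumerate}
\end{Theorem}

The choice $J(D)=2D$ is Theorem~2 of \citet{dym}, with $C(D)=\binom{3D}{D}$ independent of $n$ and $W_T$. The choice $J(D)=D$ halves their depth. The choice $J(D)=n-1$ gives universality at a depth that does not depend on $f$ or $\epsilon$.

\textbf{Optimality of the depth.}
For this architecture, which has no pointwise nonlinearities, no smaller depth serves all output representations. The following statement is not needed for the theorem.

\begin{prop}\label{prop:depth}
If $J<\min\{D,n-1\}$, then for some $W_T$ there is a $G$-equivariant polynomial of degree at most $D$ that is not a pointwise limit of maps in $\bigcup_{C,D'}\Ftfn_{C,D',J}$.
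\end{prop}

\section{Conclusion}

The universality of TFNs follows from two statements: a polynomial in relative positions, averaged over relabelings, is a walk sum; and a walk sum, averaged over rotations, is a TFN. The first statement involves neither rotations nor the dimension three. The second uses only that the filters are equivariant and that their entries span the polynomials of degree at most $D$. As in the original theorem, every point exchanges messages with every other point. The argument does not address networks with a cutoff radius, in which the admissible walks depend on the cloud.

\appendix

\section{Proofs for Section~\ref{sec:framework}}\label{app:framework}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
\emph{Telescoping.} Let $0\leq m\leq J$, and let $P:(\RR^3)^m\to W_T$ be a polynomial of degree at most $D$. We claim that the \emph{star sum}
\begin{equation}\label{eq:star}
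p_a(X)=\sum_{b\in[n]^m}P(x_{b_1}-x_a,\ldots,x_{b_m}-x_a)
\end{equation}
belongs to $\Walk_{J,D}$. Along a walk we have $x_{b_j}-x_a=-(u_1+\cdots+u_j)$. So \eqref{eq:star} is \eqref{eq:walk} for the polynomial
\[
H(u_1,\ldots,u_J)=n^{m-J}\,P\big(-u_1,\;-(u_1+u_2),\;\ldots,\;-(u_1+\cdots+u_m)\big),
\]
which has degree at most $D$. The factor $n^{m-J}$ cancels the sum over the $J-m$ unused indices.

\emph{Inclusion--exclusion.} By linearity we may assume that $q$ is a monomial times a vector of $W_T$. It then involves $k\leq\min\{D,n-1\}\leq J$ of its vector variables. Permuting the variables of $q$ does not change $Sq$, so we may write $q=q(y_1,\ldots,y_k)$. Thus $(Sq)_a(X)$ is the mean of $q(x_{b_1}-x_a,\ldots,x_{b_k}-x_a)$ over all $b\in[n]^k$ for which $b_0=a,b_1,\ldots,b_k$ are distinct:
\[
(Sq)_a(X)=\frac{(n-1-k)!}{(n-1)!}\sum_{b\in[n]^k}q(x_{b_1}-x_a,\ldots,x_{b_k}-x_a)\prod_{0\leq i<j\leq k}(1-\delta_{b_ib_j}).
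\]
Expand the product. Up to sign, each term is a product of deltas, which forces $i\mapsto b_i$ to be constant on the blocks of some partition of $\{0,\ldots,k\}$. In the block containing $0$, the arguments $x_{b_i}-x_a$ are zero. Each of the other $m\leq k$ blocks contributes one index that ranges freely over $[n]$. The term therefore gives a star sum \eqref{eq:star}, in which $P$ is obtained from $q$ by setting some variables to zero and identifying others. This $P$ does not depend on $a$ and has degree at most $D$. Hence $Sq$ is a linear combination of elements of $\Walk_{J,D}$.
\end{proof}

\section{Proofs for Section~\ref{sec:tfn}}\label{app:tfn}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
For $0\leq s\leq D$, let $F_s$ be the $D$-filter with $\varphi_\ell(r)=r^s$ when $\ell\leq s$ and $s-\ell$ is even, and $\varphi_\ell=0$ otherwise. Its nonzero components are $\|x\|^{s-\ell}Y^\ell(x)$, also at $x=0$. By the Fact, its entries span the homogeneous polynomials of degree $s$.

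There are $\binom{J+D}{D}$ tuples $\vec s=(s_1,\ldots,s_J)$ of nonnegative integers with sum at most $D$. For each of them, let $g^{\vec s}$ be the channel that applies the filters $F_{s_J},\ldots,F_{s_1}$, in this order, with $\theta_0=0$. Unroll \eqref{eq:conv}, and move the Clebsch--Gordan matrices to the front using $v\otimes Uw=(I\otimes U)(v\otimes w)$. With $u_j$ as in \eqref{eq:walk}, this gives
\[
g^{\vec s}_a(X)=\sum_{b\in[n]^J}M\big(F_{s_1}(u_1)\otimes\cdots\otimes F_{s_J}(u_J)\big)
\]
for a fixed invertible matrix $M$.

Let $p$ be the walk sum of a polynomial $H$ of degree at most $D$. A monomial that has degree $s_j$ in $u_j$ for each $j$ is a linear combination of the entries of $F_{s_1}(u_1)\otimes\cdots\otimes F_{s_J}(u_J)$. As $M$ is invertible, there are linear maps $A_{\vec s}:\Wfeat\to W_T$ with
\[
H(u_1,\ldots,u_J)=\sum_{\vec s}A_{\vec s}\,M\big(F_{s_1}(u_1)\otimes\cdots\otimes F_{s_J}(u_J)\big).
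\]
Summing over walks gives $p_a=\sum_{\vec s}A_{\vec s}\,g^{\vec s}_a$. By \eqref{eq:avg} and \eqref{eq:equiv},
\[
\avg p_a=\sum_{\vec s}\Lambda_{\vec s}\,g^{\vec s}_a,
\qquad\text{where}\quad
\Lambda_{\vec s}=\int_{\SO}\rho(R)^{-1}A_{\vec s}\,\rfeat(R)\,dR.
\]
Each $\Lambda_{\vec s}$ is $\SO$-equivariant, by the invariance of Haar measure. So $\avg p\in\Ftfn_{C,D,J}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:walk} and~\ref{lem:net}, $\avg{Sq}\in\Ftfn_{C(D),D,J(D)}$ for every polynomial $q$ of degree at most $D$.

1. If $f$ is a $G$-equivariant polynomial of degree at most $D$, take $q=f^\circ$. Then $f=\avg{Sq}$ by \eqref{eq:fixed}.

2. Let $B\subset\RR^3$ be a closed ball about the origin that contains $x_b-x_a$ for all $X\in K$ and $a,b\in[n]$. By the Weierstrass theorem there is a polynomial $q$, of some degree $D$, with $\|f^\circ-q\|\leq\epsilon$ on $B^{n-1}$. Put $h=\avg{Sq}$. By \eqref{eq:fixed}, $f-h=\avg{S(f^\circ-q)}$. Since $B$ is rotation invariant, for $X\in K$ the vector $f_a(X)-h_a(X)$ is an average of vectors $\rho(R)^{-1}(f^\circ-q)(y)$ with $y\in B^{n-1}$. As $\rho$ is orthogonal, each of them has norm at most $\epsilon$.
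\end{proof}

\section{Optimality of the depth}\label{app:depth}

The argument is the usual count of body order (see, e.g., \citealp{batatia}), written with finite differences.

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Let $k=J+1\leq\min\{D,n-1\}$ and $W_T\cong(\RR^3)^{\otimes k}$. The polynomial
\[
p_a(X)=\Big(\sum_{b=1}^n(x_b-x_a)\Big)^{\otimes k}
\]
is $G$-equivariant and has degree $k$. Fix a unit vector $e\in\RR^3$. For $E\subseteq\{2,\ldots,k+1\}$, let $X_E$ be the cloud with $x_b=e$ for $b\in E$ and $x_b=0$ otherwise. Consider the linear functional
\[
\Delta(f)=\sum_E(-1)^{k-|E|}f_1(X_E).
\]
If $f$ is a network of depth $J$, with any filters and any values of $\theta_0$, then unrolling \eqref{eq:conv} writes $f_1$ as a sum of terms that each depend only on $x_1$ and at most $J$ other points. Each term is thus independent of some $x_b$ with $2\leq b\leq k+1$, and its contributions to $\Delta$ cancel in pairs $E$, $E\cup\{b\}$. So $\Delta$ vanishes on all networks of depth $J$ and on their pointwise limits. On the other hand,
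\[
\Delta(p)=\sum_{i=0}^k(-1)^{k-i}\binom ki\, i^k\,e^{\otimes k}=k!\,e^{\otimes k}\neq0.\qedhere
\]
\end{proof}

\end{document}
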